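\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\pagestyle{plain}

\title{\Large \bf On the Crossing of Power Functions in the Hardy-Weinberg Submodel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A likelihood ratio test (LRT) that exploits a correctly specified submodel need not be more powerful than one that ignores it.
Trosset, Gao, and Priebe studied this phenomenon in the Hardy-Weinberg family of trinomial distributions.
Their main theorem states that, if the null parameter is irrational and the two LRTs rank some pair of outcomes in opposite order, then restriction loses power at some size and some alternative.
We give a short proof by comparing the slopes of the power functions at the null hypothesis.
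A one-paragraph sign argument replaces the original case analysis and its three supporting lemmas.
The only case that remains is a tie in the restricted statistic, which can occur at irrational parameters and which the original proof overlooks.
We settle it with three elementary ratios and convexity.
The result holds for every null parameter except $1/2$, where it is false.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{intro}

Two tests of the same size have power functions that meet at the null hypothesis.
If they meet with different slopes, then neither test dominates the other, as a single trinomial observation illustrates.

\subparagraph{Basic Example}
The Hardy-Weinberg submodel assigns probabilities
\[
\psi(\tau) = \left( \tau^2,\; 2\tau(1-\tau),\; (1-\tau)^2 \right), \qquad \tau \in [0,1],
\]
to three categories.
Let us test $\psi(1/4)=(1/16,\,6/16,\,9/16)$ with one observation.
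For the three categories, the ratios of maximized likelihood to null likelihood are $(16,\,4/3,\,16/9)$ if we maximize over the submodel, and $(16,\,8/3,\,16/9)$ if we maximize over all trinomial distributions.
The two statistics disagree about the last two categories.

At size $10/16$, the restricted LRT rejects on the first and third categories.
The unrestricted LRT rejects on the first and second, and with probability $1/3$ on the third.
Unrestricted power minus restricted power is therefore
\[
2\tau(1-\tau) - \tfrac{2}{3}(1-\tau)^2 = \tfrac{2}{3}(1-\tau)(4\tau-1),
\]
which passes through zero at $\tau=1/4$ with positive slope.
\hfill $\Box$

\bigskip

The expectation that restriction should improve power has a long history, for which we follow the account in \citep[Section~1]{tgp:2016}.
It was put forward as a general conjecture by Marden in 1982 and recorded by Al-Rawwash \citep{alrawwash:1986}.
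Praestgaard \citep{praestgaard:2012} confirmed it for testing a linear hypothesis about normal means against a closed convex cone, in comparison with the omnibus test.
Abu-Dayyeh, Al-Jararha, and Madan refuted the general conjecture in 2003, using restrictions that leave the dimension unchanged.

In 2016, Trosset, Gao, and Priebe \citep{tgp:2016} asked whether restrictions that lower the dimension behave better.
After observing that they do so asymptotically, these authors turned to finite samples and the null hypothesis $\psi(\bar{\tau})$.
Their main result is the following.

\bigskip
\noindent
{\bf Theorem HW} (Trosset, Gao, and Priebe \citep[Theorem~2]{tgp:2016}):
{\em Fix a sample size $n$ and an irrational $\bar{\tau} \in (0,1)$.
If the restricted and unrestricted LRT statistics rank some two outcomes in strictly opposite order, then, for some size $\alpha \in (0,1)$ and some $\tau \in (0,1)$, the unrestricted LRT has the greater power at $\psi(\tau)$.}

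\bigskip

The only proof known to us is the original one.
It begins with three lemmas on the level sets of the two statistics.
It then runs through both lists of level sets, in a nested iteration with several cases, until the tests differ by an exchange of one allele count for another.
At that point the powers are compared through explicit multinomial sums.

We show that there is no need to isolate such an exchange.
It suffices to know the sign of one expectation, at a size that can be written down directly.
This argument, given in Section~\ref{local}, covers every case that the original argument covers.
The latter assumes that distinct allele counts never tie when $\bar{\tau}$ is irrational, but such ties do occur.
We treat them in Section~\ref{ties}, and so obtain Theorem HW in full, with ``irrational'' weakened to ``different from $1/2$.''
Section~\ref{disc} shows that $1/2$ must be excluded.

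No result of \citep{tgp:2016} is assumed.
We do take from that paper the idea of examining the first place where the rankings disagree, as well as two pairs of outcomes identified below.
The formula for the slope of a power function is classical in the Neyman-Pearson theory of unbiased tests; see Lehmann \citep[Section~4.2]{lehmann:1986}.
Bar-Lev and Hoessly \citep{barlev:2026} have recently used the associated moment equation, at all sizes, to decide when various two-sided tests coincide in continuous exponential families.

\section{Local Theory}
\label{local}

Fix $n \geq 1$ and $\bar{\tau} \in (0,1)$.
An outcome is a triple $x=(x_1,x_2,x_3)$ of nonnegative integers with sum $n$.
Its allele count is $M(x)=2x_1+x_2$, and its probability under $\psi(\tau)$ is
\[
P_\tau(x) = \frac{n!\,2^{x_2}}{x_1!\,x_2!\,x_3!}\,\tau^{M(x)} (1-\tau)^{2n-M(x)}.
\]
We write $P$ and $E$ for probability and expectation at $\tau=\bar{\tau}$.
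The likelihood is maximized over the submodel at $\tau=M(x)/(2n)$, and over the full model uniquely at $x/n$.
With $0^0=1$, the restricted and unrestricted likelihood ratios are therefore
\[
R_1(x) = r(M(x))
\qquad \mbox{and} \qquad
R_2(x) = \prod_{i=1}^3 \left( \frac{x_i}{n\psi_i(\bar{\tau})} \right)^{x_i},
\]
where
\[
r(m) = \left( \frac{m}{2n\bar{\tau}} \right)^{m}
\left( \frac{2n-m}{2n(1-\bar{\tau})} \right)^{2n-m}.
\]
The derivative of $\log r$ has the sign of $m-2n\bar{\tau}$, so $r$ strictly decreases on $[0,2n\bar{\tau}]$ and strictly increases on $[2n\bar{\tau},2n]$.

As in \citep{tgp:2016}, the tests are randomized to have exact size $\alpha$.
The rejection probability $\phi_i$ equals $1$ where $R_i$ is above a critical value, equals $0$ where $R_i$ is below it, is constant where $R_i$ equals it, and satisfies $E\phi_i=\alpha$.
In particular, $\phi_i$ is a nondecreasing function of $R_i$.
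The power function is $\beta_i(\tau)=\sum_x \phi_i(x)P_\tau(x)$.

The derivative of $\log P_\tau$ is $(M-2n\tau)/[\tau(1-\tau)]$, and $E(\phi_2-\phi_1)=0$.
Hence, for any constant $k$,
\begin{equation}
D(\alpha) := \bar{\tau}(1-\bar{\tau}) \left[ \beta_2'(\bar{\tau})-\beta_1'(\bar{\tau}) \right]
= E \left[ (M-k)(\phi_2-\phi_1) \right].
\label{eq:slope}
\end{equation}
Our task is to find a size at which $D(\alpha) \neq 0$.

Call a pair of outcomes $(u,v)$ {\em discordant}\/ if
\[
R_1(u)<R_1(v) \qquad \mbox{and} \qquad R_2(u) \geq R_2(v).
\]
Assume that such a pair exists, and fix one for which $c=R_1(v)$ is as large as possible.
In view of the shape of $r$, we can write
\[
B := \{ R_1 \leq c \} = \{ a \leq M \leq b \}
\]
with integers $0 \leq a<b \leq 2n$.
(We have $a<b$ because $u,v \in B$.)
The maximality of $c$ says that
\begin{equation}
y \notin B \ \mbox{ and } \ R_1(x)<R_1(y)
\quad \Longrightarrow \quad R_2(x)<R_2(y).
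\label{eq:agree}
\end{equation}
Thus both statistics rank every outcome outside $B$ strictly above every outcome in $B$.
Consequently, $\phi_1=\phi_2=1$ outside $B$ whenever $\alpha \geq P(B^c)$.

\begin{lemma}
If $r(a) \neq r(b)$, then $\alpha=P(R_1 \geq c)$ lies in $(0,1)$ and $D(\alpha) \neq 0$.
\label{lm:sign}
\end{lemma}

\subparagraph{Proof}
Let $A=\{R_1<c\}$.
Because $u \in A$ and $v \notin A$, we have $0<\alpha<1$, and $\phi_1$ is the indicator of $A^c$.
Let $k$ be whichever of $a,b$ has the larger value of $r$.
Then $M-k$ vanishes on $B \setminus A$ and has one strict sign on $A$.
The tests agree outside $B$, so (\ref{eq:slope}) becomes
\[
D(\alpha) = E \left[ (M-k)\,\phi_2\,1_A \right].
\]
If this were zero, then $\phi_2$ would vanish on $A$.
We would have $\phi_2 \leq \phi_1$, hence $\phi_2=\phi_1$, since the sizes are equal and every outcome has positive probability.
But then $\phi_2(u)<\phi_2(v)$, contrary to $R_2(u) \geq R_2(v)$.
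\hfill $\Box$

\bigskip

If $r$ is one-to-one on $\{0,\ldots,2n\}$, then the proof of Theorem HW is already complete: $\beta_2-\beta_1$ vanishes at $\bar{\tau}$ with nonzero slope, so it is positive on one side of $\bar{\tau}$.

\section{Tied Allele Counts}
\label{ties}

Let $\rho=\bar{\tau}/(1-\bar{\tau})$.
A tie $r(a)=r(b)$ determines $\rho^{b-a}$, so for each $n$ only finitely many values of $\bar{\tau}$ escape Lemma~\ref{lm:sign}.
According to \citep[Lemma~2]{tgp:2016}, none of them is irrational.
An irrational number can have a rational power, however.

\subparagraph{Counterexample}
Take $n=2$ and $\rho=(27/256)^{1/3}$, so that $\bar{\tau} \approx 0.321$ is irrational.
Then $r(3)/r(0)=27/(256\rho^3)=1$.
Table~\ref{tbl:tie} shows that $(0,2,0)$ and $(0,0,2)$ are ranked in strictly opposite order, so the hypotheses of Theorem HW hold.
Here $a=0$ and $b=3$.
\hfill $\Box$

\begin{table}[tb]
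\[
\begin{array}{|ccrr|} \hline
x_1,x_2,x_3 & M(x) & R_1(x)/r(0) & R_2(x)/r(0) \\ \hline
2,0,0 & 4 & 20.068 & 20.068 \\
1,1,0 & 3 & 1.000 & 1.185 \\
1,0,1 & 2 & 0.280 & 1.120 \\
0,2,0 & 2 & 0.280 & 1.120 \\
0,1,1 & 1 & 0.223 & 0.265 \\
0,0,2 & 0 & 1.000 & 1.000 \\ \hline
\end{array}
\]
\caption{The two statistics for $n=2$ and $\rho^3=27/256$, to three decimals.  The tie between $M=0$ and $M=3$ in Column 3 is exact.}
\label{tbl:tie}
\end{table}

\bigskip

We first show that, for $\bar{\tau}<1/2$, a tie between $a$ and $b$ must have $a=0$, as in this example.
Since $R_2(x)$ is proportional to $x_1^{x_1}x_2^{x_2}x_3^{x_3}\,\rho^{-2x_1}(2\rho)^{-x_2}$, we have
\begin{align}
\frac{R_2(n-j,0,j)}{R_2(n-j,1,j-1)} &= \frac{2\rho\, j^j}{(j-1)^{j-1}} \geq 2j\rho
\qquad (1 \leq j \leq n), \label{eq:one} \\
\frac{R_2(0,n,0)}{R_2(0,0,n)} &= \frac{1}{(2\rho)^n}, \label{eq:two} \\
\frac{R_2(1,0,n-1)}{R_2(0,0,n)} &= \frac{(1-1/n)^{n-1}}{n\rho^2} \geq \frac{1}{(n\rho)^2}, \label{eq:three}
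\end{align}
the last by Bernoulli's inequality.
The pair in (\ref{eq:two}) and the case $j=1$ of (\ref{eq:one}) appear in the proof of \citep[Lemma~5]{tgp:2016}.

\begin{lemma}
If $\bar{\tau}<1/2$ and $r(a)=r(b)$, then $a=0$ and $b<2n$.
\label{lm:zero}
\end{lemma}

\subparagraph{Proof}
The tie forces $a<2n\bar{\tau}<b$, so $a<n$.
Because $r(2n-a)=\rho^{2a-2n}r(a)>r(a)=c$, the count $2n-a$ lies outside $[a,b]$.
Thus $b<2n-a$.

If $j \geq 1$ and $2n-2j \geq b$, then $(n-j,1,j-1)$ lies outside $B$ and has a larger value of $R_1$ than $(n-j,0,j)$.
By (\ref{eq:agree}) and (\ref{eq:one}), every such $j$ satisfies $2j\rho<1$.

Suppose that $a \geq 1$, so that $2 \leq b \leq 2n-2$.
Then $(0,0,n)$ lies outside $B$, as does every outcome with a larger value of $R_2$.
Taking $j=1$ gives $2\rho<1$.
By (\ref{eq:two}), $(0,n,0) \notin B$, and so $b \leq n-1$.
We may now take $j=\lceil n/2 \rceil$, which gives $n\rho<1$.
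By (\ref{eq:three}), $(1,0,n-1) \notin B$.
This is a contradiction, because that outcome has $M=2$ and $a<2n\bar{\tau}<2n\rho<2 \leq b$.
\hfill $\Box$

\bigskip

Next we compare the outcomes in $B$ that the two tests reject first.

\begin{lemma}
If $\bar{\tau}<1/2$ and $r(a)=r(b)$, then $D(\alpha)>0$ for some $\alpha \in (0,1)$.
\label{lm:tie}
\end{lemma}

\subparagraph{Proof}
Let $T_i$ be the set of outcomes that maximize $R_i$ on $B$.
Take $\alpha=P(B^c)+\epsilon$ with $0<\epsilon<\min_i P(T_i)$.
Then $\phi_i=1_{B^c}+\epsilon 1_{T_i}/P(T_i)$, and (\ref{eq:slope}) gives
\[
D(\alpha) = \epsilon \left[ E(M \mid T_2)-E(M \mid T_1) \right].
\]
By Lemma~\ref{lm:zero}, $B=\{M \leq b\}$ with $0<b<2n$.
We show that $b/2$ separates the two conditional means.

The set $T_1$ is $\{M=0\} \cup \{M=b\}$.
Because
\[
r(b)P(M=b) = P_{b/(2n)}(M=b) \leq 1 = r(0)P(M=0),
\]
we have $P(M=b) \leq P(M=0)$, and so $E(M \mid T_1) \leq b/2$.

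It remains to check that no $x$ with $M(x) \leq b/2$ belongs to $T_2$.
Such an $x$ has $M(x)<n$, hence $x_3 \geq 1$.
If $x \neq (0,0,n)$, let $d=(1,0,-1)$ when $x_1 \geq 1$ and $d=(0,1,-1)$ otherwise.
Both $x+d$ and $x-d$ are outcomes with allele count at most $2M(x) \leq b$, so both lie in $B$.
One of them has a larger value of $R_2$ than $x$, because $\log R_2(x)$ is $\sum_i x_i \log x_i$ plus a linear function, and is therefore strictly convex.
If $x=(0,0,n)$, let $y$ be $(0,b,n-b)$ when $b \leq n$ and $(b-n,2n-b,0)$ otherwise.
Then $M(y)=b$.
Since $y_2>0=y_1y_3$, the unrestricted maximizer $y/n$ is not in the submodel, whence
$R_2(y)>r(b)=r(0)=R_2(x)$.
Thus $E(M \mid T_2)>b/2$.
\hfill $\Box$

\bigskip

An irrational $\bar{\tau}$ differs from $1/2$, and two outcomes ranked in strictly opposite order form a discordant pair.
The following result therefore contains Theorem HW.

\begin{theorem}
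Let $n \geq 1$ and $\bar{\tau} \in (0,1)$ with $\bar{\tau} \neq 1/2$, and suppose that some pair of outcomes is discordant.
Then there is a size $\alpha \in (0,1)$ at which the restricted LRT of $\psi(\bar{\tau})$ is less powerful than the unrestricted LRT for every $\tau$ in an open interval with endpoint $\bar{\tau}$.
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
Interchanging the first and third categories replaces $\tau$ with $1-\tau$, so we may assume that $\bar{\tau}<1/2$.
Either Lemma~\ref{lm:sign} or Lemma~\ref{lm:tie} supplies an $\alpha \in (0,1)$ with $D(\alpha) \neq 0$.
At that size, $\beta_2-\beta_1$ vanishes at $\bar{\tau}$ and has nonzero derivative there, so it is positive immediately to one side of $\bar{\tau}$.
\hfill $\Box$

\bigskip

The ratios already computed also produce discordant pairs.
They extend \citep[Corollary~1]{tgp:2016}, which concerns almost every $\bar{\tau} \in (0.2,0.8)$.

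\begin{corollary}
Let $n \geq 2$.
The conclusion of Theorem~\ref{thm:main} holds for every $\bar{\tau} \neq 1/2$ in $(0.2,0.8) \cup [1/n,\,1-1/n]$.
\label{cor:all}
\end{corollary}

\subparagraph{Proof}
Again assume that $\bar{\tau}<1/2$.
If $0.2<\bar{\tau} \leq 1/3$, then $1/4<\rho \leq 1/2$.
In this case $r(n)/r(0)=(4\rho)^{-n}<1$, so the pair in (\ref{eq:two}) is discordant.
If $\bar{\tau} \geq 1/3$ or $\bar{\tau} \geq 1/n$, then $\rho \geq 1/2$ or $\rho \geq 1/(n-1)$.
In this case $j=\lfloor n/2 \rfloor$ satisfies $2j\rho \geq 1$ and $2n-2j \geq n>2n\bar{\tau}$, so the pair in (\ref{eq:one}) is discordant.
\hfill $\Box$

\section{Discussion}
\label{disc}

Lemma~\ref{lm:sign} takes the place of Lemmas 2--4 of \citep{tgp:2016} and of the whole case analysis in the proof of their Theorem~2.
The saving comes from the choice of $k$ in (\ref{eq:slope}).
When $k$ is an extreme allele count in $B$, all the terms have the same sign, so it does not matter which outcomes of $B$ the unrestricted test rejects.
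Indeed, Lemma~\ref{lm:sign} uses no property of $R_2$ and remains valid for any competing statistic.
The form of the unrestricted likelihood enters the proof only in Lemmas \ref{lm:zero} and \ref{lm:tie}, which concern null hypotheses that the earlier argument does not reach.

Some separate treatment of ties is unavoidable, because Theorem~\ref{thm:main} fails at $\bar{\tau}=1/2$.
For $n \geq 2$, the outcomes $(n-1,0,1)$ and $(n-1,1,0)$ are still ranked in strictly opposite order, by (\ref{eq:one}).
Now, however, both tests are invariant under the interchange of $x_1$ and $x_3$, and a standard averaging argument applies; compare Lehmann \citep[Section~2]{lehmann:2006}.
For $\tau \in (0,1)$, invariance gives $\beta_i(\tau)=\beta_i(1-\tau)=E(\phi_i W)$, where
\[
W = \frac{P_\tau+P_{1-\tau}}{2P_{1/2}}
= \left[ 4\tau(1-\tau) \right]^n \cosh \left( (M-n) \log \frac{\tau}{1-\tau} \right).
\]
Since $R_1$ is a strictly increasing function of $|M-n|$, the ratio $W$ is a nondecreasing function of $R_1$.
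Let $w$ be its value at the critical value of $R_1$.
Then $(W-w)(\phi_1-\phi_2) \geq 0$ at every outcome, and taking expectations yields $\beta_1(\tau) \geq \beta_2(\tau)$ at every size.
So the hypothesis that Theorem HW requires is asymmetry of the null distribution, and irrationality is one way to ensure it.

Finally, Theorem~\ref{thm:main} shares a limitation of its predecessor.
The size that it selects need not be a conventional one, and the loss of power may be slight.
By Corollary~\ref{cor:all}, such a loss occurs for each fixed $\bar{\tau} \neq 1/2$ at all sufficiently large $n$.
This is compatible with the asymptotic superiority of the restricted LRT in \citep[Theorem~1]{tgp:2016}, where the size and the local parameter are fixed before $n$ grows.

\end{document}
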